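# THE ASYMPTOTIC DISTRIBUTION OF THE SUPREMUM OF THE STANDARDIZED EMPIRICAL MEASURE OVER HALF-SPACES FOR LOG-CONCAVE LAWS

Claude

*Autonomous unpublished manuscript*

On the line, the supremum of the standardized empirical distribution function has an extreme value limit, normed by a logarithmic length of the range of probabilities used. Its affine invariant counterpart in $\mathbb R^d$ is the supremum over half-spaces.

We prove an extreme value limit for this statistic in every fixed dimension $d\ge2$, uniformly over all log-concave laws. The half-spaces have probabilities in $(\varepsilon_n,\delta_n)$, where $2\varepsilon_n\le\delta_n\le\frac12$ and $n\varepsilon_n/(\log n)^7\to\infty$. The length is replaced by an affine invariant volume, which is assumed to diverge. This volume is always $O(\varepsilon_n^{-(d-1)/(d+1)})$. For uniform laws its asymptotics are given by the affine surface area of a convex body and by the number of flags of a polytope. For normal laws and uniform laws on polytopes, the likelihood ratio version of the statistic needs no trimming.

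*AMS subject classifications.* Primary 62E20; Secondary 60G70, 52A22.

*Key words and phrases.* Standardized empirical process, half-spaces, log-concave law, extreme value distribution, affine surface area, flags.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with law $P$ and empirical measure $P_n$. For a half-space $H$ put
$$V_n(H)=n^{1/2}\,(P_n(H)-P(H))\,[P(H)(1-P(H))]^{-1/2}.$$
For $d=1$ the limit law of $\sup V_n$ is due to Jaeschke (1979) and Eicker (1979). Away from the extreme tails, a range $(\varepsilon,\delta)$ of probabilities enters Jaeschke's theorem only through $\frac12\log[\delta(1-\varepsilon)/(\varepsilon(1-\delta))]$. This is the length of $(\varepsilon,\delta)$ in the Hilbert metric of the unit interval, which suggests that a volume should take its place in higher dimensions. We show that this is so for every log-concave law.

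The supremum over half-spaces controls the distribution functions of all linear combinations of the coordinates at once. Beran and Millar (1986) used its unweighted form for confidence sets. For weighted forms, Alexander (1987) and Giné and Koltchinskii (2006) found rates of growth over Vapnik–Červonenkis (VC) classes, half-spaces under a normal law being one of Alexander's examples. Bartl and Mendelson (2025) gave nonasymptotic bounds in the normal case. Limit laws are known for orthants in the cube (Einmahl (1996)) and for Gaussian noise scanned by rectangles (Kabluchko (2011)). We know of none for half-spaces with $d\ge2$.

The difficulty is that there is no probability integral transformation, and hence no reduction to one stationary process. Even the order of $\sup V_n^2$ depends on $P$: it can be $\log\log n$ or $\log n$. We give each half-space its own affine coordinates and show that in these coordinates all log-concave laws form a precompact family. This adapts the cap coverings of Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). The two invariants that emerge also govern floating bodies (Schütt and Werner (1990), Schütt (1991)), and flags govern the Hilbert volume of polytopes (Vernicos and Walsh (2021)).

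As on the line, we expect the convergence to be too slow for numerical calibration. The results identify the size of the statistic and the half-spaces that determine it.

## 2. Main results.

Throughout, $d\ge2$ is fixed, $P$ has an upper semicontinuous log-concave density $f$, and $H$ is a closed half-space with $0<P(H)<1$. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and $x\asymp y$ means $cy\le x\le Cy$. Our notation is
$$\sigma^2(H)=P(H)(1-P(H)),\qquad \alpha=\frac{d-1}{d+1},\qquad \log_2x=\log\log x,$$
$$L_n(H)=nP_n(H)\log\frac{P_n(H)}{P(H)}+n(1-P_n(H))\log\frac{1-P_n(H)}{1-P(H)},$$
$$V_n(\varepsilon,\delta)=\sup_{\varepsilon<P(H)<\delta}V_n(H),\qquad W_n(\varepsilon,\delta)=\sup_{\varepsilon<P(H)<\delta}|V_n(H)|,$$
$$x_\rho(t)=\big[2\log\rho+(2d-1)\log_2\rho+\log(4^{d-1}/\pi)+2t\big]^{1/2},$$
$$E(t)=\exp(-e^{-t}),\qquad \psi(x)=(2\pi)^{-1/2}x^{2d-1}e^{-x^2/2}.$$
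Thus $\rho\,\psi(x_\rho(t))\to e^{-t}$ as $\rho\to\infty$. The Studentized statistics $\hat V_n,\hat W_n$ use $P_n(H)(1-P_n(H))$ in place of $\sigma^2(H)$, with $\hat V_n(H)=0$ if this vanishes. The volume of the unit ball of $\mathbb R^k$ is $\omega_k$.

Let $q(a)=\int|\langle a,y\rangle|\,\nu(dy)$ be a norm on $\mathbb R^d$. Let $Z$ be a continuous centered Gaussian field with $Z(0)=0$ and $\operatorname{Var}(Z(a)-Z(b))=2q(a-b)$. The Pickands constant of $q$ is
$$\kappa(q)=\lim_{T\to\infty}T^{-d}\,\mathbb E\exp\sup_{a\in[0,T]^d}(Z(a)-q(a))\in(0,\infty).$$
If $\xi$ is a continuous centered Gaussian field with covariance $e^{-q(a-b)}$, and $A$ is a bounded Jordan measurable set of positive volume, then
$$\mathbb P(\sup\nolimits_A\xi>x)\sim\kappa(q)\operatorname{vol}(A)\,\psi(x)\qquad(x\to\infty);\tag{1}$$
see Chan and Lai (2006), Theorem 2.1. By (1) and Slepian's inequality, $\kappa$ is increasing in $q$, and $\kappa(q\circ T)=|\det T|\,\kappa(q)$ for invertible linear $T$. Hence $\kappa$ is continuous.

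For $H=\{x:\langle x,\theta\rangle\ge r\}$ with $|\theta|=1$, identify $\theta^\perp$ with $\mathbb R^{d-1}$ and put
$$q_H(a_0,a')=\frac1{2\sigma^2(H)}\int_{\theta^\perp}|a_0+\langle a',y\rangle|\,f(r\theta+y)\,dy,\qquad d\rho=\kappa(q_H)\,dr\,d\theta .$$
The norm $q_H$ is the infinitesimal form of $P(H\triangle H')/(2\sigma^2(H))$. By the determinant rule, the measure $\rho$ can be computed in any smooth coordinates on the set of half-spaces, and it is affine invariant. We write $\rho(\varepsilon,\delta)$ for the measure of $\{H:\varepsilon<P(H)<\delta\}$.

**THEOREM 1.** *Let $P$ be log-concave, possibly depending on $n$. Suppose that*
$$2\varepsilon_n\le\delta_n\le\tfrac12,\qquad n\varepsilon_n/(\log n)^7\to\infty,\qquad\rho_n=\rho(\varepsilon_n,\delta_n)\to\infty .$$
*Then for every real $t$*
$$\lim_{n\to\infty}\mathbb P(V_n(\varepsilon_n,\delta_n)<x_{\rho_n}(t))=E(t),\tag{2}$$
$$\lim_{n\to\infty}\mathbb P(W_n(\varepsilon_n,\delta_n)<x_{\rho_n}(t))=E^2(t).\tag{3}$$
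*The same limits hold for $\hat V_n$ and $\hat W_n$.*

Three constants, depending only on $d$, appear in the evaluation of $\rho$. Let $\kappa_N$ and $\kappa_B$ be the Pickands constants of $\mathbb E|a_0+\langle a',Y\rangle|$ for $Y$ standard normal in $\mathbb R^{d-1}$ and uniform on its unit ball, respectively. Let $\kappa_S$ be that of $\mathbb E|\langle a,Y\rangle|$ for $Y$ uniform on $\{y\in[0,1]^d:\sum y_k=1\}$.

The affine surface area of a convex body $K$ is $\Omega(K)=\int R(\theta)^{d/(d+1)}d\theta$. Here $R(\theta)$ is the determinant on $\theta^\perp$ of the Hessian of the support function, which exists almost everywhere. A flag of a polytope is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_k=k$.

**THEOREM 2.** *For every log-concave $P$ and $0<2\varepsilon\le\delta\le\frac12$,*
$$c\log(\delta/\varepsilon)\le\rho(\varepsilon,\delta)\le C\varepsilon^{-\alpha}.\tag{4}$$
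*Now fix $P$ and let $\varepsilon\to0$. If $P$ is normal, then*
$$\rho(\varepsilon,\tfrac12)\sim\frac{d\,\omega_d\,\kappa_N}{2^d(d+1)}\,\big(2\log(1/\varepsilon)\big)^{(d+1)/2}.\tag{5}$$
*If $P$ is uniform on any convex body $K$ of volume one, then*
$$\varepsilon^{\alpha}\rho(\varepsilon,\tfrac12)\to A_d\,\Omega(K),\qquad A_d=\frac{\kappa_B}{d-1}\Big(\frac{d+1}2\Big)^d\Big(\frac{\omega_{d-1}}{d+1}\Big)^{\alpha}.\tag{6}$$
*If $P$ is uniform on a convex polytope $K$ with $\operatorname{flag}(K)$ flags, then*
$$\rho(\varepsilon,\tfrac12)\sim\frac{(d/2)^d\kappa_S}{(d!)^2}\,\operatorname{flag}(K)\,\big(\log(1/\varepsilon)\big)^d.\tag{7}$$

The half-space analogue of the statistic of Berk and Jones (1979) needs no trimming in cases (5) and (7).

**THEOREM 3.** *Let $P$ be a fixed normal law or the uniform law on a fixed convex polytope, and let $\rho_n=\rho(1/n,\frac12)$. Then*
$$\lim_{n\to\infty}\mathbb P\Big(\sup_{0<P(H)<1}2L_n(H)<x_{\rho_n}(t)^2\Big)=E^2(t).\tag{8}$$

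**REMARKS.**

1. For $d=1$ we have $\kappa(|\cdot|)=1$. The measure $\rho$ then becomes $du/(2u(1-u))$ on the half-lines of either orientation, which is Jaeschke's length.
2. By (4), $\rho_n\to\infty$ whenever $\delta_n/\varepsilon_n\to\infty$. By complementation, $W_n(\varepsilon,\frac12)$ is the supremum of $|V_n(H)|$ over $\varepsilon<P(H)<1-\varepsilon$.
3. The exponent 7 comes from a coupling inequality and is not claimed to be optimal. We do not know $\kappa_N,\kappa_B,\kappa_S$ in closed form.

**EXAMPLE 1.** Let $\varepsilon_n=n^{-p}$ and $\delta_n=n^{-s}$ with $0<s<p<1$, and norm (2) by $\rho(1/n,\frac12)$. The limit becomes $[E(t)]^{p^\beta-s^\beta}$, with $\beta=(d+1)/2$ for normal laws and $\beta=d$ for polytopes. So all powers of $n$ contribute, as on the line. If $\Omega(K)>0$, by contrast, (6) shows that only probabilities of order $\varepsilon_n$ contribute.

**EXAMPLE 2.** Trimming cannot be omitted in general. For the uniform law on a ball, the outermost observation lies in a half-space whose probability is of order $n^{-(d+1)/2}$. There $V_n$ is of order $n^{(d-1)/4}$ and $L_n/\log n\to_{\mathbb P}(d-1)/2>\alpha$.

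The next statements follow directly from Theorems 1 and 2. In both we assume $\varepsilon_n\to0$ and $n\varepsilon_n/(\log n)^7\to\infty$.

**COROLLARY 1.** *Uniformly over all log-concave $P$,*
$$\mathbb P\big(\hat W_n(\varepsilon_n,\tfrac12)^2\le2\alpha\log(1/\varepsilon_n)+2d\log_2(1/\varepsilon_n)\big)\to1 .$$
*The coefficient $2\alpha$, which is less than 2 in every dimension, cannot be reduced.*

**COROLLARY 2.** *If $P$ is uniform on a fixed convex body $K$ of volume one, then*
$$\mathbb P\big(W_n(\varepsilon_n,\tfrac12)<x_{\varepsilon_n^{-\alpha}}(t)\big)\to[E(t)]^{2A_d\Omega(K)}.$$

By the affine isoperimetric inequality (Schneider (2014), Section 10.5), this limit is smallest for ellipsoids.

**PROOF OF THEOREM 1.** Lemmas 1–3 describe the geometry of the half-spaces. Lemmas 4 and 5 treat the Gaussian field by the usual method of separated blocks, and a coupling transfers the result to $V_n$.

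We use the fact that a log-concave probability density $p$ with mean zero and identity covariance satisfies
$$p(x)\le Ce^{-c|x|}\ \text{ for all }x,\qquad p(x)\ge c\ \text{ for }|x|\le c;\tag{9}$$
see Lovász and Vempala (2007) and Fresen (2013).

Let $u=P(H)\le\frac12$. Choose affine coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $H=\{z\ge0\}$ and $P(\cdot\mid H)$ has identity covariance and mean $\bar x=(0,m)$. We call these the *normal coordinates* of $H$. Let $g$ be the density of $P/u$ in these coordinates.

**LEMMA 1.** *We have $m\asymp1$ and*
$$g(y,z)\le C\exp(Cz^--cz^+-c|y|).\tag{10}$$
*Moreover, $g\ge c$ on a ball of radius $c$ about $\bar x$, and on a ball of radius $c$ about a point of $\{z=0\}$ of norm at most $C$.*

**PROOF.** Applying (9) to $g\mathbf 1_H$ gives the first ball, and $m\ge c$. The $z$-marginal $g_1$ of $g$ is log-concave. It satisfies $g_1(m)\ge c$, $g_1(0)\le Ce^{-cm}$ and $\int_{-\infty}^0g_1\ge1$. For $z<0$, log-concavity gives
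$$g_1(z)\le g_1(0)\,(g_1(0)/g_1(m))^{|z|/m}.$$
These facts are incompatible for large $m$. So $m\le C$, and (10) holds for $z>0$.

For $z\le0$ put $\lambda=m/(2m+2|z|)$. Then
$$g(y,z)^\lambda g(\bar x)^{1-\lambda}\le g(\lambda y,m/2)\le Ce^{-c\lambda|y|},$$
which gives (10).

By (10), $\int_{-\infty}^{-c_0}g_1\ge\frac12$ for a small $c_0=c_0(d)$. The same extrapolation as above now forces $g_1(-c_0)\ge c$. By (10) again, $g(y,-c_0)\ge c$ for some $|y|\le C$. The convex hull of this point and the first ball contains the second ball. □

For $a=(a_0,a')$ put $\ell_a(y)=a_0+\langle a',y\rangle$ and $H_a=\{z\ge\ell_a(y)\}$. We call $a\mapsto H_a$ the *chart* at $H$. In it $d\rho=\kappa(q_a)\,da$, where
$$q_a(b)=\frac u{2\sigma^2(H_a)}\int|\ell_b(y)|\,g(y,\ell_a(y))\,dy .$$
Let $\xi_H=(\mathbf 1_H-P(H))/\sigma(H)$ and $\gamma(H,H')=\int\xi_H\xi_{H'}\,dP$.

**LEMMA 2.** *There are $r_0>0$ and a function $\eta(\zeta)\ge\zeta$, tending to 0 as $\zeta\downarrow0$, which depend only on $d$ and have the following properties for parameters of norm at most $3r_0$.*

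(i) *$P(H_a\triangle H_b)\asymp u|a-b|$, $P(H_a\triangle H)\le u/4$, and $q_a\asymp|\cdot|$. The union and the intersection of the $H_b$ with $|b-a|\le\zeta$ differ by a set of probability at most $C\zeta u$.*

(ii) *If $b$ and $b'$ are within $\zeta$ of $a$, then $1-\gamma(H_b,H_{b'})=(1+O(\eta(\zeta)))\,q_a(b-b')$.*

(iii) *For every $\zeta>0$ there is $c(\zeta)>0$ such that each half-space $H'$ with $P(H_a\triangle H')\le c(\zeta)u$ equals $H_b$ for some $|b-a|<\zeta$.*

**PROOF.** For small $r_0$, (10) gives $g(y,\ell_a(y))\le Ce^{-c|y|}$, and the hyperplanes $\partial H_a$ pass close to the center of the second ball of Lemma 1. Now
$$P(H_a\triangle H_b)/u=\int\Big|\int_{\ell_a(y)}^{\ell_b(y)}g(y,z)\,dz\Big|\,dy .$$
The envelope gives the upper bounds in (i), and the ball gives the lower bounds. In (iii), $H'$ and $H_a$ must nearly agree in volume inside that ball, which forces their parameters to be close.

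For (ii), take any sequence of densities $g_k$ as in Lemma 1, and points $a_k$ and $b_k\ne b_k'$ tending to a common limit $a$. Along a subsequence, $v_k=(b_k-b_k')/|b_k-b_k'|\to v$. Along a further one, $g_k$ converges to a log-concave function $g_\infty$, locally uniformly off the boundary of $\{g_\infty>0\}$ (Rockafellar and Wets (1998), Theorems 7.6 and 7.17).

The hyperplane $\partial H_a$ meets the interior of this convex set, so it meets the boundary in a $(d-1)$-dimensional null set. By dominated convergence, both
$$\frac{P(H_{b_k}\triangle H_{b_k'})}{u|b_k-b_k'|}\quad\text{and}\quad\int|\ell_{v_k}(y)|\,g_k(y,\ell_{a_k}(y))\,dy$$
tend to $\int|\ell_v(y)|\,g_\infty(y,\ell_a(y))\,dy>0$. Since the sequence was arbitrary, their ratio tends to one uniformly.

Finally, for any two half-spaces, with standard deviations $\sigma$ and $\sigma'$,
$$2\sigma\sigma'(1-\gamma(H,H'))=P(H\triangle H')-(P(H)-P(H'))^2-(\sigma-\sigma')^2 .$$
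For $H_b$ and $H_{b'}$ the last two terms are $O(u|b-b'|^2)$, by (i). □

For a convex set $A$ of positive probability and an affine function $\ell$, put $|\ell|_A^2=\int\ell^2\,dP(\cdot\mid A)$. Call $A$ and $A'$ *$\Lambda$-related* if each of these two norms is at most $\Lambda$ times the other.

The one-dimensional case of (9) gives $P(|\ell|\le s|\ell|_A\mid A)\le Cs$. Suppose that $P(A\cap A')\ge p\max(P(A),P(A'))$. Then $|\ell|\ge cp|\ell|_A$ on at least half of $A\cap A'$, so $|\ell|_{A'}^2\ge cp^3|\ell|_A^2$. Thus
$$P(A\cap A')\ge p\max(P(A),P(A'))\ \Longrightarrow\ A,A'\text{ are }Cp^{-2}\text{-related}.\tag{11}$$

Let $\mathcal R=\{H:\varepsilon<P(H)<\delta\}$ with $2\varepsilon\le\delta\le\frac12$. Choose a maximal family $H_1,\dots,H_N$ in $\mathcal R$, with probabilities $u_j$, such that
$$P(H_i\triangle H_j)>c(r_0)\min(u_i,u_j)\qquad(i\ne j).$$
It is finite by compactness. Let $U_j$ be the ball $|a|<r_0$ in the chart at $H_j$. By Lemma 2(iii) the $U_j$ cover $\mathcal R$. By (11) every member of $U_j$ is $C$-related to $H_j$.

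**LEMMA 3.** (i) *At most $C\Lambda^{2d+2}$ of the $H_j$ are $\Lambda$-related to a given convex set.*

(ii) *Let $D=16(d+1)$. For each $i$ and $0<s<1$, there are at most $Cs^{-D}$ indices $j$ such that $|\gamma(H,H')|\ge s$ for some $H\in U_i\cap\mathcal R$ and $H'\in U_j\cap\mathcal R$.*

(iii) *Each $U_j$ meets at most $C$ others, and $N\asymp\rho(\varepsilon,\delta)$.*

**PROOF.** (i) Let $z_j$ be the last normal coordinate of $H_j$, viewed as an affine function. In normal coordinates, $|\cdot|_{H_j}$ is comparable to the Euclidean norm of the coefficients. Hence $|z_j|_{H_j}\le C$. Also $|z_i-z_j|_{H_j}\ge c$ for $i\ne j$, since otherwise Lemma 2(i) would contradict the choice of the family. In the norm of the given set, the $z_j$ in question are therefore $c/\Lambda$-separated points of a $(d+1)$-dimensional ball of radius $C\Lambda$. Comparing volumes gives (i).

(ii) Let $u,u'$ be the probabilities of $H,H'$. Then
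$$|\gamma(H,H')|\le2\max(P(H\cap H'),uu')/(uu')^{1/2}.$$
If $P(H\cap H')\ge\frac s2(uu')^{1/2}$, then $P(H\cap H')\ge\frac{s^2}4\max(u,u')$. Otherwise $u,u'\ge s^2/4$, and (11) relates both half-spaces to $\mathbb R^d$. In either case $H_i$ and $H_j$ are $Cs^{-8}$-related, and (i) applies.

(iii) The first claim follows from (i). By Lemma 2(i), $\rho$ has density $\asymp1$ in each chart. Moreover $\log P(H_a)$ is $C$-Lipschitz and decreases in $a_0$ at rate $\asymp1$. Since $\delta\ge2\varepsilon$, the set $U_j\cap\mathcal R$ contains a ball of radius $c$. So $\rho(U_j\cap\mathcal R)\asymp1$, and the second claim follows. □

Let $G$ be a continuous centered Gaussian field with covariance $\gamma$.

**LEMMA 4.** *Let $\zeta$ be small, and let $Q$ be a cube of side $s\le\zeta$ in the part $|a|\le2r_0$ of a chart. For $x\ge x_0(s,\zeta,d)$,*
$$\mathbb P(\sup\nolimits_QG>x)=(1+O(\eta(d\zeta)))\,\rho(Q)\,\psi(x).$$
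*For $|G|$ the right side is doubled.*

**PROOF.** All the norms $q_a$ are comparable to $|\cdot|$. Hence finitely many of them, depending only on $\zeta$ and $d$, approximate all the others within factors $1\pm\zeta$. By Lemma 2(ii), one of these norms $q$ satisfies
$$e^{-(1+\eta')q(a-b)}\le\gamma(H_a,H_b)\le e^{-(1-\eta')q(a-b)}\qquad(a,b\in Q),$$
where $\eta'=C\eta(d\zeta)$. Likewise $\rho(Q)=(1+O(\eta'))\kappa(q)s^d$. Slepian's inequality and (1) give the first claim.

Increments of $G$ on $Q$ have variance at most one, and their supremum has bounded expectation. By Borell's inequality, $G$ takes values both above $x$ and below $-x$ with probability at most $e^{-(2x-C)^2/2}=o(\psi(x))$. □

**LEMMA 5.** *As $\rho=\rho(\varepsilon,\delta)\to\infty$, uniformly in $P$ and in $2\varepsilon\le\delta\le\frac12$,*
$$\mathbb P(\sup\nolimits_{\mathcal R}G<x_\rho(t))\to E(t),\qquad\mathbb P(\sup\nolimits_{\mathcal R}|G|<x_\rho(t))\to E^2(t).$$

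**PROOF.** Put $x=x_\rho(t)$. By Lemma 3(iii), $x^2\sim2\log N$, and $e^{-x^2/2}\le1/N$ for large $\rho$.

*Blocks.* Partition $\mathcal R$ into the sets $S_j=(U_j\cap\mathcal R)\setminus\bigcup_{i<j}U_i$. The affine functions defining members of $U_i$ form a convex cone, so $U_i\cap U_j$ is convex in chart $j$. Thus $\partial S_j$ lies in the boundaries of at most $C$ bounded convex sets and in two $C$-Lipschitz graphs. Its $\zeta$-neighborhood has volume $O(\zeta)$.

Fix a small $\zeta$. In chart $j$, take the cubes of a grid of side $\zeta$ that lie in $S_j$, and shrink each about its center by the factor $1-\zeta$. Call the resulting cubes *blocks*. The rest of $S_j$ is covered by cubes of side $\zeta^2$ with total volume $O(\zeta)$. By Lemma 4, $|G|$ exceeds $x$ somewhere in $\mathcal R$ outside the blocks with probability at most $C\zeta e^{-t}+o(1)$. The blocks have total measure $(1-O(\zeta))\rho$.

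*Separation.* Let $H,H'$ lie in different blocks and have probabilities $u,u'$. Integrating $(\xi_H-\xi_{H'})^2$ over $H\triangle H'$ gives
$$P(H\setminus H')/u+P(H'\setminus H)/u'\le4(1-\gamma(H,H')).$$
If $\gamma(H,H')$ were sufficiently close to one, Lemma 2(iii) would place $H'$ in the unshrunk cube of $H$, which is impossible. Also $u,u'\le\frac12-c\zeta^2$, because the unshrunk cubes lie in $\mathcal R$, and
$$\gamma(H,H')\ge-[uu'/((1-u)(1-u'))]^{1/2}.$$
Hence $|\gamma(H,H')|\le s_*<1$, where $s_*$ depends only on $\zeta$ and $d$.

*Discretization.* Divide each block into cubes of side about $x^{-6}$, and keep one point from each. Since $\mathbb E(G(H_a)-G(H_b))^2\le C|a-b|$, Dudley's and Borell's inequalities show that the oscillation on such a cube exceeds $x^{-3/2}$ with probability at most $Ce^{-cx^3}$. There are $O(Nx^{6d})$ cubes. So the supremum changes by $o_{\mathbb P}(1/x)$, which amounts to changing $t$ by $o(1)$. The same is true if the fields on different blocks are made independent.

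*Comparison.* Let $s_{ij}\le s_*$ be the supremum of $|\gamma|$ between different blocks belonging to charts $i$ and $j$. We apply the normal comparison lemma, in its one- or two-sided form (Leadbetter, Lindgren and Rootzén (1983), Sections 4.2 and 11.1). It shows that making the blocks independent changes the distribution function at $x$ of the discrete maximum by at most
$$C(\zeta)\,x^{12d}\sum_{i,j}s_{ij}\,e^{-x^2/(1+s_{ij})}\le C(\zeta)\,x^{12d}\sum_{i,j}s_{ij}\,N^{-2/(1+s_{ij})}.$$
Put $\tau=(1-s_*)/(1+s_*)$ and $s_0=N^{-\tau/(2D)}$. By Lemma 3(ii), at most $CN^{1+\tau/2}$ pairs have $s_{ij}>s_0$, and each contributes at most $N^{-1-\tau}$ to the sum. The other pairs contribute at most $s_0N^{2s_0}=O(s_0)$ in total. So the bound tends to zero.

For independent blocks, Lemma 4 shows that the exceedance probabilities tend uniformly to zero. Their sum is $(1+O(\eta(d\zeta))+o(1))e^{-t}$ for $G$, and twice that for $|G|$. Let $\rho\to\infty$ and then $\zeta\to0$. □

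**PROOF OF (2) AND (3).** We use the following case of Corollary 2.2 of Chernozhukov, Chetverikov and Kato (2014). Consider a pointwise measurable class of centered functions of variance one, bounded by $b\le n^{1/2}$, whose uniform $L^2$ covering numbers at radius $sb$ are at most $(C/s)^C$. For $0<p<1$, the suprema of its empirical and Gaussian processes can be coupled so that, outside an event of probability $C(p+n^{-1}\log n)$, they differ by at most
$$Cp^{-1/2}\Big[\frac{b\log n}{n^{1/2}}+\frac{b^{1/2}(\log n)^{3/4}}{n^{1/4}}+\frac{b^{1/3}(\log n)^{2/3}}{n^{1/6}}\Big].$$

Half-spaces form a VC class, so this applies to $\{\xi_H:H\in\mathcal R\}$ and to $\{\pm\xi_H:H\in\mathcal R\}$ with $b=\varepsilon_n^{-1/2}$. The bracket is $o((\log n)^{-1/2})$. By (4), which is proved below without using Theorem 1, $x_{\rho_n}(t)=O((\log n)^{1/2})$. Lemma 5 now gives (2) and (3).

In particular $W_n(\varepsilon_n,\delta_n)=O_{\mathbb P}((\log n)^{1/2})$. Hence $P_n(H)/P(H)=1+o_{\mathbb P}((\log n)^{-3})$ uniformly on $\mathcal R$, and likewise for the complements. So $\hat V_n=V_n(1+o_{\mathbb P}((\log n)^{-3}))$, which proves the Studentized statements. □

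**PROOF OF THEOREM 2.** We take the four statements in turn.

**PROOF OF (4).** Each $U_j$ covers a bounded range of $\log P(H)$, so Lemma 3(iii) gives the lower bound. For the upper bound it suffices, by dyadic summation, to show that $N\le Cu^{-\alpha}$ for the range $(u,2u)$. We may assume that $P$ has mean zero and identity covariance.

Let $\bar x_j$ and $\Sigma_j$ be the mean and covariance of $P(\cdot\mid H_j)$, and let $w_j^2$ be the least eigenvalue of $\Sigma_j$. For a small $c_1=c_1(d)$ consider the ellipsoids
$$B_j=\bar x_j+\{v:v^{\mathsf T}\Sigma_j^{-1}v\le c_1^2\},\qquad B_j^*=\nabla z_j+\{v:v^{\mathsf T}\Sigma_jv\le c_1^2\}.$$
By Lemma 1, $f\asymp f(\bar x_j)$ on $B_j$, and $\operatorname{vol}B_j\asymp1/\operatorname{vol}B_j^*\asymp u/f(\bar x_j)$.

Each of these two families covers any point at most $C$ times. For the first, let $x\in B_j$ and put
$$M(x)=\{v:\min(f(x+v),f(x-v))\ge f(x)/2\}.$$
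In the normal coordinates of $H_j$ this set contains a ball of radius $c$, because $\log g$ is concave and bounded near $x$. It lies in a ball of radius $C$ by (10), because one of $x\pm v$ is in $H_j$. Hence $|\ell|_{H_j}\asymp\sup_{x+M(x)}|\ell|$. So all $H_j$ with $x\in B_j$ are $C$-related, and Lemma 3(i) applies.

For the second family, suppose that $B_i^*$ meets $B_j^*$. Then $U_i$ and $U_j$ contain half-spaces with the same inner normal and with probabilities $\asymp u$. These are nested, so (11) and Lemma 3(i) apply again.

Now fix $k\ge0$ and consider the $j$ with $e^{-k-1}<f(\bar x_j)/\max f\le e^{-k}$. For these, $\operatorname{vol}B_j\asymp v_k:=ue^k$. If $w_j>w$, then $B_j^*$ lies in the ball of radius $C/w$ about the origin. Therefore
$$\#\{j:w_j>w\}\le Cv_kw^{-d}.$$

The $B_j$ in question lie in a convex set $\{f\ge ce^{-k}\}$, whose diameter is at most $C(1+k)$ by (9). Start from any point of $B_j$ and move along its shortest axis, in a direction in which $z_j$ does not decrease. By (10) we leave that set within distance $Cw_j$. So the $B_j$ with $w_j\le w$ lie in a boundary layer of volume at most $Cw(1+k)^{d-1}$, and
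$$\#\{j:w_j\le w\}\le Cw(1+k)^{d-1}/v_k.\tag{12}$$
Taking $w=v_k^{2/(d+1)}$ and summing over $k$, we get
$$N\le C\sum_{k\ge0}(1+k)^{d-1}(ue^k)^{-\alpha}\le Cu^{-\alpha}.\qquad\square$$

**PROOF OF (5).** Take $P$ standard normal, and let $\Phi$ be the standard normal distribution function. Then
$$\kappa(q_H)=\kappa_N\big[\Phi'(r)/(2\Phi(r)\Phi(-r))\big]^d\sim\kappa_N(r/2)^d .$$
Integrate over $\theta$ and over $0<r<\Phi^{-1}(1-\varepsilon)$. The same formula gives $\rho(u,2u)=O((\log(1/u))^{(d-1)/2})$. □

**PROOF OF (6).** Constants may now depend on $K$. Let $m(\theta,u)$ be the density of $\rho$ with respect to $d\theta\,du/u$, where $u=P(H)$. Let $h$ be the height of the cap $K\cap H$.

In normal coordinates the cap has height and volume $\asymp1$. So the Jacobian of $(r,\theta)$ with respect to $a$ at $a=0$ is $\asymp h^{d+1}/u$, and $|du|/u\asymp|dr|/h$. Hence
$$m(\theta,u)\asymp uh^{-d}.\tag{13}$$

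For almost every $\theta$ the support function has a second order expansion, with Hessian $S$ on $\theta^\perp$ and $\det S=R(\theta)$. Dilate $K$ about its point of support, by $h^{-1/2}$ in $\theta^\perp$ and by $h^{-1}$ in depth. The convex conjugates of the functions describing the dilated boundaries tend to $\frac12v^{\mathsf T}Sv$. By continuity of conjugation (Rockafellar and Wets (1998), Theorem 11.34), those functions epi-converge to $\frac12y^{\mathsf T}S^{-1}y$, understood as $+\infty$ off the range of $S$.

If $R(\theta)=0$, it follows that $u=o(h^{(d+1)/2})$, and $u^\alpha m\to0$ by (13). If $R=R(\theta)>0$, the base of the cap is asymptotically an ellipsoid. Its area $A$ and the probability $u$ satisfy
$$A\sim\omega_{d-1}(2h)^{(d-1)/2}R^{1/2},\qquad u\sim2hA/(d+1).$$
By continuity of $\kappa$ and the determinant rule,
$$m(\theta,u)=\frac uA\,\kappa(q_H)\sim\frac{2h}{d+1}\Big(\frac{d+1}{4h}\Big)^d(2h)^{(d-1)/2}R^{1/2}\kappa_B .$$
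In both cases, therefore, $u^\alpha m(\theta,u)\to\alpha A_dR(\theta)^{d/(d+1)}$.

It remains to justify integration. By (13), $u^\alpha m>M$ implies $h\le CM^{-1/d}u^{2/(d+1)}$. A half-space of $U_j$ with cap height $h$ forces $w_j\le Ch$, since it is $C$-related to $H_j$. By (12), such half-spaces have measure at most $CM^{-1/d}u^{-\alpha}$ in the range $(u,2u)$. This is uniform integrability, and it yields
$$u^\alpha\rho(u,2u)\to(1-2^{-\alpha})A_d\,\Omega(K).$$
Dyadic summation gives (6). □

**PROOF OF (7).** For each proper face $F$ choose a linear functional whose minimum over $K$ is attained exactly on $F$. The cones spanned by these functionals along the flags form a barycentric subdivision of the normal fan.

Fix a flag and put the origin at $F_0$. Use as the coordinate $x_k$ the functional of $F_{d-k}$, for $1\le k\le d$. Up to null sets, each half-space then belongs to one flag and has the form $\{\sum\lambda_kx_k\le1\}$ with $\lambda_k\ge0$.

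With $x_{d+1}=1$ we have
$$\{0\le x_k\le cx_{k+1}\text{ for all }k\}\subset K\subset\{0\le x_k\le Cx_{k+1}\text{ for all }k\}.\tag{14}$$
The second inclusion is checked at the vertices. For the first, choose $p_k$ in the relative interior of $F_{d-k+1}$, where $F_d=K$. Its coordinates vanish for indices below $k$ and are positive otherwise. Solving this triangular system shows that, for small $c$, the set on the left lies in the convex hull of $0,p_1,\dots,p_d$.

Put $\mu_k=1+\lambda_k+\dots+\lambda_d$ and $\tilde x_k=\mu_kx_k$. By (14), the cap lies in $[0,C]^d$ in the coordinates $\tilde x$, and it contains a fixed box $\prod_k[c^{d+1-k},2c^{d+1-k}]$. Thus $P(H)\asymp\prod\mu_k^{-1}$.

When $P(H)\le\frac12$, the coordinates $\tilde x$ therefore differ from normal coordinates by an affine map which is bounded together with its inverse. In them $H=\{\sum\beta_k\tilde x_k\le1\}$, where $\beta_k=\lambda_k/\mu_k\le1$. Also $|\beta|\ge c$, because $\partial H$ meets the cap. Varying $\beta$ with the coordinates $\tilde x$ held fixed, we see that $\rho$ has density $\asymp\prod\mu_k^{-1}$ with respect to $d\lambda$. Equivalently, it has density $\asymp1$ in the variables $s_k=\log\mu_k$, which satisfy $s_1\ge\dots\ge s_d\ge0$.

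Let $s_d$ and all the gaps $s_k-s_{k+1}$ tend to infinity. Then $\beta\to(1,\dots,1)$, and by (14) the body $K$ tends to the positive orthant in the coordinates $\tilde x$. The norm of a perturbation $a$ of $\beta$ tends to $\frac d2\mathbb E|\langle a,Y\rangle|$, with $Y$ as in the definition of $\kappa_S$. So the density in $s$ tends to $(d/2)^d\kappa_S$.

With $L=\log(1/\varepsilon)$, the condition $P(H)>\varepsilon$ reads $\sum s_k<L+O(1)$. This region has volume $(1+o(1))L^d/(d!)^2$, and the part where $s_d$ or some gap is bounded has volume $O(L^{d-1})$. Summing over the flags gives (7). We also obtain $\rho(u,2u)=O((\log(1/u))^{d-1})$. □

**PROOF OF THEOREM 3.** Constants may depend on $P$. Let $\beta$ be the exponent in Example 1, and put $\varepsilon_n=(\log n)^8/n$. Then $\rho(\varepsilon_n,\frac12)\sim\rho_n$.

By complementation it suffices to consider $P(H)<\frac12$. On $\varepsilon_n<P(H)<\frac12$, Taylor's formula and the ratio bound at the end of the proof of Theorem 1 give $2L_n=V_n^2+o_{\mathbb P}(1)$ uniformly. In view of (3), it remains to show that
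$$\mathbb P\Big(\sup_{P(H)\le\varepsilon_n}L_n(H)>y\Big)\to0,\qquad y=\log\rho_n=\beta\log_2n+O(1).\tag{15}$$

Cover these half-spaces by sets $U_j$. By the last estimates in the proofs of (5) and (7), $O((\log(1/u))^{\beta-1})$ sets suffice for each dyadic value of $u$. By Lemma 2(i), the union $D_j$ of the half-spaces in $U_j$ has probability at most $Cu_j$.

The sets $D_j$ with $nu_j\le(\log n)^{-\beta}$ contain $O(1/\log n)$ observations in expectation. When they are all empty, $L_n\le1$ on the corresponding $U_j$. There remain $O((\log n)^{\beta-1}\log_2n)$ indices. So (15) follows if, for a fixed $0<\tau<1/\beta$, each remaining index satisfies
$$\mathbb P(\sup\nolimits_{U_j}L_n>y)\le e^{-(1-\tau)y}\tag{16}$$
for large $n$.

Suppose first that $nu_j\le y^2$. By Lemma 2(i), $U_j$ is covered by $O(y^{3d})$ brackets $A^-\subset H\subset A^+$ with $P(A^+\setminus A^-)\le Cy^{-3}u_j$. Let $L_n(H)>y$ and $k=nP_n(H)$.

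If $k>y^{5/2}$, then $L_n(A^+)>y$. Otherwise, the derivative of $L_n$ with respect to $p=P(H)$, for fixed $k$, is at most $C(k+np)/p$ in absolute value. Moving $p$ to $P(A^\pm)$ therefore changes $L_n$ by $O(y^{-1/2})$. Choose $A^+$ if $k>np$ and $A^-$ if $k<np$. Replacing $k$ by the count in the chosen set can then only increase $L_n$.

Hence $L_n>y-1$ on one of the bracketing sets. Chernoff's bound $\mathbb P(L_n(A)>s)\le2e^{-s}$ gives (16).

Suppose finally that $nu_j>y^2$, and let $Z=\sup_{U_j}|V_n|$. The maximal inequality for VC classes (van der Vaart and Wellner (1996), Theorem 2.14.1), with envelope $\mathbf 1_{D_j}$, gives $\mathbb EZ\le C(P(D_j)/u_j)^{1/2}\le C$. The functions $n^{-1/2}\xi_H$ are bounded by $b=C/y$. By Bousquet's (2002) inequality,
$$\mathbb P\big(Z>\mathbb EZ+[2s(1+2b\,\mathbb EZ)]^{1/2}+bs/3\big)\le e^{-s}.$$
Take $s=(1-\tau)y$. Outside this event, $Z^2\le(2-\tau)y$ for large $n$, and so $P_n(H)/P(H)=1+O(y^{-1/2})$ on $U_j$. Then $L_n=(\frac12+o(1))V_n^2<y$ on $U_j$. This proves (16), and hence (8). □
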